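# A Sampled Cascadic Method for the Fiedler Vector of Planar Graphs and Quasi-Uniform Meshes: Nearly Mesh-Size Euclidean Error in Linear Work

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a purely algebraic randomized method that approximates the Fiedler vector in expected $O(n)$ arithmetic operations. It applies to connected planar graphs, bounded-degree graphs with an excluded minor, and graphs of polynomial growth, with arbitrary positive weights. Its accuracy is governed by the algebraic mesh size $h=(n^{-1}\sum_{i\ge2}\lambda_2/\lambda_i)^{1/2}$. Suppose that $h\le n^{-c}$ for a fixed $c>0$, and that the relative gap from $\lambda_2$ to the next distinct eigenvalue is at least inverse polylogarithmic. Then, with probability $1-o(1)$, the Euclidean error of the vector is at most $n^{o(1)}h$, and the relative error of the eigenvalue is at most $n^{o(1)}(n^{-1/2}+h^2)$. Without a gap, the same bounds hold relative to the lowest cluster of eigenvalues. For the same graph classes, with no spectral assumption, we compute an effective resistance to relative error $n^{-1/2+o(1)}$ in expected linear work.

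## 1. Introduction

Multilevel methods have long been used to compute the Fiedler vector for graph partitioning, beginning with Barnard and Simon [1]. Urschel, Hu, Xu and Zikatanov [21] combined a coarsening along heavy edges, related to [10], with the cascadic multigrid method of Bornemann and Deuflhard [3]. Their algorithm is algebraic, but their theorem is geometric. For the Laplace operator on nested meshes, the error is a power of the mesh size, and the work is linear in three dimensions and slightly more in two. They left more general settings open. The underlying question is whether a method that sees only a weighted graph can reach an error that is a power of the mesh size in $O(n)$ work.

Provable algebraic methods are based on Laplacian solvers. Spielman and Teng [20] obtain an approximate Fiedler vector from logarithmically many solves. Sparsification gives linear work for sufficiently dense graphs at fixed accuracy [12]. One solve to accuracy $\varepsilon$ costs $O(n\log(1/\varepsilon))$ on planar graphs [13], and $m(\log\log n)^{O(1)}\log(1/\varepsilon)$ on graphs with $m$ edges [8]. Accurate Schur complements can be computed in almost linear time [16]. For elliptic operators with rough coefficients there are solvers and eigensolvers with polylogarithmic overhead [18, 23]. At accuracy $n^{-c}$, none of these bounds is better than $n\log n$. The same would be true of a single call to a solver with cost $O(n\log(1/\varepsilon))$.

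In this paper we remove that logarithm for planar graphs, bounded-degree graphs with an excluded minor, and graphs of polynomial growth. The last class contains quasi-uniform meshes of any fixed dimension. We use neither coordinates nor regularity of the weights. When the algebraic mesh size $h$ is small, Theorem 3.5 gives a unit vector within Euclidean distance $n^{o(1)}h$ of the lowest eigenvalue cluster. For a quasi-uniform mesh in dimension $d=2,3$, with weight ratio $n^{o(1)}$ and an inverse polylogarithmic relative gap, the errors are
$$n^{-1/d+o(1)}\ \text{ for the Fiedler vector},\qquad n^{-1/2+o(1)}\ \text{ (relative) for }\lambda_2 .$$

The main tool is an iteration on a coarse set of vertices. Each step solves subdomain problems on a small random sample of the subdomains, and estimates the residual without bias. At the first of two scales the residual may diverge. However, its noise is spread over so many directions that little of it is visible on a much coarser set. This yields a control variate for the second scale, where the iteration is stable.

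Unbiased sampling inside an iteration goes back at least to Halton [6], and was developed by Lim and Weare [17] and by Weare and Webber [22]. The analysis in [22] uses $\ell^1$ contractivity, which we do not have. Our setup phase adapts the piecewise preconditioners of [13], the elimination scheme of [14], and devices from [2, 5]. The outer loop is a noisy power method, as in [7].

The results are asymptotic, with large constants, and count exact arithmetic operations. The vector error is measured in the Euclidean norm, whereas [21] uses the energy norm. We do not analyze the particular heuristic of [21].

Section 2 describes the method and its setup phase. Section 3 proves the error and work bounds. Section 4 estimates $h$ and discusses sharpness, and Section 5 concludes.

## 2. Sampled Cascadic Method for Computing the Fiedler Vector

Let $G=(V,E,w)$ be a connected simple graph with $n$ vertices, $m$ edges and positive weights. Its Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ and pseudoinverse $L^+$. We write $\|x\|_S^2=x^TSx$, and $\|x\|$ for the Euclidean norm. The orthogonal projection onto $\mathbf 1^\perp$ is $\Pi$.

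**Definition 2.1.** The graph $G$ is *admissible* if it satisfies one of the following conditions.

1. It is planar.
2. It has bounded degree and excludes a fixed minor.
3. For a fixed $d$, every ball of integer radius $\rho$ in the unweighted graph has at most $(\rho+1)^d$ vertices.

Admissible graphs have $m=O(n)$. Constants may depend on the class, but not on the weights. We assume that $n$ is large.

**Definition 2.2.** The *algebraic mesh size* of $G$ is $h=(\lambda_2\operatorname{tr}L^+/n)^{1/2}$. It satisfies $n^{-1/2}\le h\le1$.

We use the parameters
$$\omega=e^{(\log\log n)^2},\qquad \Omega=e^{\sqrt{\log n}},\qquad \kappa=(\log n)^{1/4},\qquad \gamma=\omega^{-1/2}.$$
Thus $\log n=\omega^{o(1)}$, $\omega=\Omega^{o(1)}$ and $\Omega=n^{o(1)}$. The notation $\tilde O$ hides powers of $\log n$.

For $B\subseteq V$, the Schur complement $\operatorname{Sc}(G,B)$ is defined by
$$y^T\operatorname{Sc}(G,B)y=\min\{x^TLx:\ x|_B=y\}.$$
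We also use this for disconnected graphs, and we extend vectors and matrices by zeros when needed. Schur complements preserve the order $\preceq$ and can be taken in stages. They are additive over edge-disjoint subgraphs that share only vertices of $B$.

A vector is *balanced* if it sums to zero on each connected component. The balanced vectors supported on $B$ form the range of $\operatorname{Sc}(G,B)$. For two such vectors,
$$z^T\operatorname{Sc}(G,B)^+b=z^TL^+b. \tag{2.1}$$

We will several times move the ends of edges. If this changes the vector $(\sqrt{w_{uv}}\,(x_u-x_v))_{uv\in E}$ by at most $\delta\|x\|_L$ for every $x$, then the old and new Laplacians agree within factors $(1\pm\delta)^2$.

The method uses a procedure Solve, which approximates $L^+b$ on a prescribed small set $B$. This procedure and the constant $c_0$ below are given by Theorem 3.4. The method also uses a partition of $V$ into aggregates, each with a root. Let $(Qx)_v$ be the value of $x$ at the root of the aggregate of $v$. Let $\mathcal W$ be the space of vectors in $\mathbf 1^\perp$ that are constant on aggregates.

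**Algorithm 1 (Sampled cascadic eigensolver).**

- **Step 1: Setup.** Form the aggregates of Lemma 2.3 with $\sigma=\lceil\Omega^{c_0+8}\rceil$. Set up Solve for the set of roots.
- **Step 2: Coarse solution.** Choose $u_0$ uniformly on the unit sphere of $\mathcal W$. Iterate
$$u_{j+1}=\Pi Q\,\mathrm{Solve}(Q^Tu_j)$$
for $\lceil\log_2 2n\rceil$ blocks of $\ell=\lceil2\gamma^{-1}\log n\rceil$ steps, storing one number per aggregate. Select the block with the largest ratio of final to initial norm. Let $y$ be its final vector, normalized.
- **Step 3: Prolongation and eigenvalue.** Write out $y$ on $V$, and put $D=\lfloor n/\Omega^2\rfloor$. Independently for each $v$, replace $y_v$ by $y_v/\pi_v$ with probability $\pi_v=\min(1,Dy_v^2)$, and by zero otherwise. Subtract the sum of the resulting entries, in equal shares, from $D$ fixed coordinates. Call the result $b$, and form an independent copy $z$. Set up Solve for the union of their supports. Return $y$ and $\tilde\lambda=1/(z^T\mathrm{Solve}(b))$.

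We declare failure if the union of the supports has more than $n/\Omega$ vertices, or if the calls to Solve use more than $n$ operations in total.

### 2.1. Heavy Edge Aggregation

**Lemma 2.3.** *Let $m=O(n)$ and $8\le\sigma\le n$. In expected $O(n)$ work one can find at most $6n/\sigma$ rooted aggregates such that, for all $x$,*
$$\|x-Qx\|^2\le\beta\|x\|_L^2,\qquad \beta=C\sigma^4\operatorname{tr}L^+/n .$$

*Proof.* Put $k=\lceil n/\sigma\rceil$. Compute a maximum weight spanning tree in expected linear time [9], and delete its $2k$ lightest edges. Let $\theta$ be the largest deleted weight. Every edge of $G$ between two of the $2k+1$ resulting trees has weight at most $\theta$.

Fewer than $k$ vertices have more than $2m/k$ neighbors, so at least $k+1$ of the trees contain no such vertex. A vector that is constant on each of these trees and zero elsewhere satisfies $x^TLx\le(4\theta m/k)\|x\|^2$. Hence $\lambda_{k+1}\le4\theta m/k$. Since $\operatorname{tr}L^+\ge k/\lambda_{k+1}$, we get
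$$1/\theta\le C\sigma^2\operatorname{tr}L^+/n.$$

Root each tree and process it from the leaves. When the remaining subtree of a vertex has at least $\sigma$ vertices, detach it as an aggregate rooted at that vertex. What is left at the top forms one more aggregate. This gives at most $n/\sigma+2k+1\le6n/\sigma$ aggregates.

Each branch below the root of an aggregate has fewer than $\sigma$ vertices, and its edges have weight at least $\theta$. Applying Cauchy–Schwarz along the paths to the roots gives $\|x-Qx\|^2\le\sigma^2\theta^{-1}\|x\|_L^2$. ∎

### 2.2. Coarse Models

Until Theorem 3.4, we assume that $G$ satisfies condition 2 or 3 of Definition 2.1. In particular, its degree is bounded.

We use two results on graphs with a fixed excluded minor. First, for any $r$, one can delete in linear time a fraction at most $1/(2r)$ of the edges, counted with multiplicity, so that any two vertices in one remaining component were at distance $O(r)$ [11]. Second, in such a graph on $N$ vertices, one can find in linear time $O(N^{2/3})$ vertices whose removal leaves components of size at most $2N/3$ [19].

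**Lemma 2.4.** *There are constants $A,r_0\ge2$ with the following property, where $r_j=r_0^{A^j}$. In total work $O(n)$ one can find nested partitions $\mathcal P_0,\mathcal P_1,\dots$ of $V$, beginning with singletons, whose parts are connected. The parts of $\mathcal P_j$ have at most $r_j$ vertices, and the number $m_j$ of edges cut by $\mathcal P_j$ satisfies $m_{j+1}\le m_j/r_j$.*

*Proof.* Put $r=r_j$. Let $H$ be the loopless multigraph obtained by contracting the parts of $\mathcal P_j$. For large $r_0$, its degree is at most $r^2$. It suffices to construct $\mathcal P_{j+1}$ in work $O(m_j)$.

Under condition 3, grow a ball in $H$ until the number of edges leaving it is at most $1/r$ times the number inside it. Remove the ball and repeat. A ball of radius $\rho$ covers at most $((\rho+1)r)^d$ vertices of $G$. Until the growth stops, each step multiplies the number of inside edges by at least $1+1/r$. Thus the growth stops at a radius of at most $r^2$, and $A=4d$ suffices.

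Under condition 2, $H$ excludes the same minor as $G$. Apply [11], obtaining components with $r^{O(r)}$ vertices. Components with fewer than $r^2$ vertices become parts. Cut spanning trees of the others into connected groups of between $r^2$ and $2r^4$ vertices, and contract the groups. The resulting simple graph has $N=O(m_j/r^2)$ vertices and $O(N)$ edges.

Apply [19] recursively until every component has at most $r^{18}$ groups. The recursion has depth $O(r\log r)$, so it costs $O(m_j)$. It removes $O(N/r^6)$ groups, each of which meets at most $2r^6$ edges of $H$. It therefore cuts $O(N)\le m_j/(2r)$ further edges. The removed groups and the remaining components become parts. Each covers at most $2r^{23}$ vertices of $G$, so $A=24$ suffices. ∎

We next approximate Schur complements crudely. The approximation will be used on many small parts, so it must be correct for every outcome of the random choices.

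We use the following result of [4, Section 6.3]. Fix $\delta>0$, and consider a graph with $N$ vertices, $M$ edges and integer weights at most $U$. A deterministic algorithm finds, in time $O(M^{1+\delta}\log U)$, a graph with $O(N\log N\log U)$ edges whose Laplacian agrees with the given one within a factor $(\log M)^{O(1)}$.

**Lemma 2.5.** *Fix $0<\delta<1$. Given a graph $H$ with $M$ edges and a vertex set $B$, one can find in expected work $O(M^{1+\delta})$ a graph on $B$ with $|B|(\log M)^{O(1)}$ edges whose Laplacian $T$ always satisfies*
$$e^{-O((\log\log M)^3)}\operatorname{Sc}(H,B)\preceq T\preceq\operatorname{Sc}(H,B).$$
*For bounded $M$, we use exact elimination instead.*

*Proof.* We discard isolated vertices and merge parallel edges. Between the operations below there are at most $2M$ vertices and $2M^2$ edges. Put $\epsilon=(\log M)^{-2}$.

*(a) Sparsification with arbitrary weights.* Divide the edges greedily into bands. A band starts at the largest remaining weight $w$ and contains all remaining weights above $w/M^4$. Weights in bands that are two or more apart then differ by a factor of at least $M^4$.

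For each band, consider the components formed by the earlier bands of the same parity. Move both ends of each edge of the band to fixed representatives of their components, and drop loops. Each end moves along at most $2M$ edges, all heavier by a factor of at least $M^4$. By Cauchy–Schwarz, the squared change in the vector of weighted differences is $O(1/M)$ times the energy.

If a band now meets $N_i$ vertices, then it reduces the number of components for its parity by at least $N_i/2$. Hence $\sum_i N_i\le4N$ for a graph on $N$ vertices. Scale and round each band to integers of size $M^{O(1)}$, and apply [4] with exponent $\delta/4$. This leaves $O(N\log^2M)$ edges and loses a factor $(\log M)^{O(1)}$.

*(b) Elimination of a star.* For probability vectors $a,b$, each supported on at most $k$ vertices, put
$$\mathcal E_{ab}(x)=\sum_{i,j}a_ib_j(x_i-x_j)^2.$$
We replace the product of $a$ and $b$ by a sparse distribution with the same marginals.

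Represent each of $a$ and $b$ by a partition of $[0,1]$ into intervals. Also divide $[0,1]$ into $\lceil k/\epsilon\rceil$ equal cells. On the cells take an explicit regular expander of degree $\epsilon^{-O(1)}$, whose nontrivial transition eigenvalues have modulus at most $\epsilon$. Choose $U$ uniformly in $[0,1]$, and let $U'$ have the same offset in a random neighboring cell. The intervals containing $U$ and $U'$ give a pair $(i,j)$ with marginals $a$ and $b$. Its distribution has support of size $k\epsilon^{-O(1)}$, and we compute it explicitly.

Let $f,g$ be mean-zero step functions for the two partitions. Let $\bar f,\bar g$ be their averages over the cells, as functions of the offset. The expander bound gives, in $L^2$ norms,
$$|\mathbb E f(U)g(U')|\le\|\bar f\|\|\bar g\|+\epsilon\|f\|\|g\|.$$
Subtracting the cell means from $f$ does not change $\bar f$, and leaves a function supported on a fraction at most $\epsilon$ of the cells. Thus $\|\bar f\|\le\sqrt\epsilon\,\|f\|$, and likewise for $g$. The covariance of $x_i$ and $x_j$ is therefore at most
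$$\epsilon(\operatorname{Var}_ax+\operatorname{Var}_bx)\le\epsilon\,\mathcal E_{ab}(x)$$
in modulus. So the sparse distribution reproduces $\mathcal E_{ab}$ within factors $1\pm2\epsilon$.

Now split the neighbors of a vertex into two sides, with total weights $W_1,W_2$ and normalized weights $a,b$. Eliminating the vertex produces the form
$$\frac{W_1^2\mathcal E_{aa}+2W_1W_2\mathcal E_{ab}+W_2^2\mathcal E_{bb}}{2(W_1+W_2)}.$$
We sparsify the three terms separately. A neighbor of weight $w$ on the first side then receives weight exactly $wW_2/(W_1+W_2)$ to the second side, and at most $wW_1/(W_1+W_2)$ to the first.

*(c) One phase of elimination.* Choose each vertex outside $B$ with probability $1/4$. Let $F$ consist of the chosen vertices that send at most half of their weighted degree to chosen vertices. By Markov's inequality, $F$ contains in expectation at least $1/8$ of the vertices outside $B$. Repeat until it contains at least $1/16$ of them. This takes $O(1)$ expected trials.

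Suppose that every $u\in F$ sends a fraction $q_u\le q$ of its weighted degree $d_u$ into $F$. Introduce a copy $F'$ of $F$. Replace each edge $uv$ inside $F$ by $uv'$ and $u'v$. Replace each edge $uc$ with $u\in F$ and $c\notin F$ by $uc$ and $u'c$. Give all these edges half the original weight. By symmetry and convexity, the Schur complement onto the vertices outside $F\cup F'$ is unchanged.

The set $F'$ is independent. Eliminate it by (b), taking the neighbors in $F$ as the first side. Put
$$I_u=\tfrac12\sum_{v\in F}w_{uv}q_v\le q^2d_u/2.$$
The new weight from $u$ into $F$ is at most $I_u$, and its weight out of $F$ is exactly $d_u/2-I_u$. So $q$ has been replaced by $q^2$. After $O(\log\log M)$ repetitions, $q\le M^{-3}$.

Each $u\in F$ now has an edge of weight at least $d_u/(4M)$ to some $c(u)\notin F$. Move every edge $uv$ inside $F$ to $c(u)c(v)$. The squared change in the weighted differences is at most
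$$2q\sum_{u\in F}d_u(x_u-x_{c(u)})^2,$$
which is at most $8qM$ times the energy. The set $F$ is now independent, and we eliminate it by (b).

*(d) Accounting.* After $O(\log M)$ phases only $B$ remains. The errors from (b) and (c) multiply to a constant. One phase multiplies the number of edges by $e^{O((\log\log M)^2)}$.

Apply (a) whenever a phase ends with more than $M^{1+\delta/2}$ edges, and once more at the end. There are $O((\log\log M)^2)$ applications, which gives the stated loss. The work is $M^{(1+\delta/2)(1+\delta/4)+o(1)}=O(M^{1+\delta})$. A final scaling gives the upper inequality. ∎

Fix $B\subseteq V$ with $|B|\le n/\Omega$. For a part $t$, let $\partial t$ consist of its vertices that lie in $B$ or meet an edge leaving $t$. Let $\mathcal P'$ and $\mathcal P''$ be the first partitions $\mathcal P_j$ with $r_{j-1}\ge\omega$ and $r_{j-1}\ge\Omega$, respectively. Their parts have at most $\omega^{A^2}$ and $\Omega^{A^2}$ vertices. They cut $O(n/\omega)$ and $O(n/\Omega)$ edges.

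**Proposition 2.6.** *In expected work $O(n)$ one can find, for every $t\in\mathcal P'$, a model graph on $\partial t$ whose Laplacian agrees with $\operatorname{Sc}(G[t],\partial t)$ within a factor $(\log n)^{o(1)}$. The models have $\tilde O(n/\omega)$ edges in total.*

*Proof.* Proceed upward through the partitions. For $t\in\mathcal P_j$, take the models of its children together with the edges joining the children. Apply Lemma 2.5 to this graph and the set $\partial t$, with $\delta=1/(4A^2)$.

Level $1$ costs $O(n)$. At level $j\ge2$, the inputs have total size
$$(m_{j-1}+|B|)(\log r_j)^{O(1)}\le n\,r_{j-2}^{-1}(\log r_j)^{O(1)}.$$
Each input has at most $r_j^2$ edges, so the cost per edge is $O(r_j^{2\delta})=O(r_{j-2}^{1/2})$. The sum over the levels is $O(n)$.

The last level has index $J=O(\log\log\log n)$, and $\log\log r_j=O(j)$. The accumulated loss is therefore $e^{O(J^4)}=(\log n)^{o(1)}$. ∎

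### 2.3. Refinement by Sampling

We need accurate operators on the models and on the sampled parts. Kyng and Sachdeva [15, Theorem 3.1] compute an approximate Cholesky factorization of any Laplacian with $M\le n^2$ edges and positive weights. Its expected size and cost are $\tilde O(M)$. It is accurate within factors $1\pm\frac12$, except with any prescribed probability that is inverse polynomial in $n$.

**Lemma 2.7.** *Let $H$ have $M\le n^2$ vertices and edges, and let $X$ be a vertex set. In expected work $\tilde O(M)$ one can construct symmetric linear operators that cost $\tilde O(M)$ to apply and that, with probability $1-n^{-10}$, agree with $\operatorname{Sc}(H,X)$ and $\operatorname{Sc}(H,X)^+$ within factors $1\pm n^{-10}$.*

*Proof.* Discard the components that miss $X$. With the factorization as preconditioner, $O(\log n)$ Richardson steps give a symmetric operator within factors $1\pm n^{-20}$ of $L_H^+$. By (2.1), this handles the pseudoinverse.

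Take a maximum spanning tree of the graph in which $X$ is contracted. It defines a forest rooted at $X$. Let $E_0y$ extend $y$ by a constant on each tree. An edge between two trees is no heavier than any edge on the paths from its ends to their roots. Hence
$$\|E_0y\|_{L_H}^2\le M^2\,y^T\operatorname{Sc}(H,X)y.$$
Correct $E_0y$ off $X$ with an accurate solver for the contracted graph. This gives a linear extension $E_1y$ whose energy distance from the harmonic extension is at most $n^{-20}\|E_0y\|_{L_H}$. The required operator is $E_1^TL_HE_1$. ∎

We describe the iteration abstractly. Let $S=\sum_tS_t$ be a sum of positive semidefinite matrices. Suppose that we can apply symmetric operators satisfying
$$S_t/\kappa\preceq T_t\preceq S_t,\qquad S_t^+/\kappa\preceq Z_t\preceq S_t^+,\qquad S^+/\kappa\preceq Z\preceq S^+. \tag{2.2}$$

**Definition 2.8.** For $\eta\le1$, an *$\eta$-predictor* is a randomized procedure that, given $y$, returns vectors $f_t\in\operatorname{range}S_t$ with
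$$\mathbb E\sum_t\|S_ty-f_t\|_{S_t^+}^2\le\eta^2\|y\|_S^2 .$$

The choice $f_t=0$ is a $1$-predictor.

**Algorithm 2 (Sampled refinement).** The input is $b_0=b\in\operatorname{range}S$, and the parameters are $p,s,k$. For $j=0,\dots,k-1$, perform the following steps with fresh randomness.

1. Set $y_j=Zb_j$, and obtain predictions $f_t$ for $y_j$.
2. Set $a_t=y_j^TT_ty_j+f_t^TZ_tf_t$, $\;a=\sum_ta_t$, and $p_t=\min(1,\,p+sa_t/a)$, with $0/0=0$.
3. Select each $t$ independently with probability $p_t$, and set
$$b_{j+1}=b_j-\sum_tf_t-\sum_{t\text{ selected}}\frac{S_ty_j-f_t}{p_t}.$$

Return $\hat x=\sum_{j<k}y_j$.

Only the selected matrices $S_t$ are applied.

## 3. Convergence Analysis

We begin by separating the bias of Algorithm 2 from its noise.

**Lemma 3.1.** *With an $\eta$-predictor, Algorithm 2 returns $\hat x=S^+b+e+\zeta$, where $e$ is deterministic and $\|e\|_S\le\exp(-k/\kappa)\|b\|_{S^+}$. The vector $\zeta$ has mean zero, and for all $z\in\operatorname{range}S$,*
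$$\mathbb E(z^T\zeta)^2\le\frac{10\kappa k}{s}\Big(1+\frac{\eta^2}{p}\Big)^k\|b\|_{S^+}^2\|z\|_{S^+}^2 . \tag{3.1}$$

*Proof.* At step $j$, put $g_t=S_ty_j-f_t$, and let $\chi_t$ indicate that $t$ is selected. Then
$$b_{j+1}=Rb_j-\nu_j,\qquad R=I-SZ,\qquad \nu_j=\sum_t(\chi_t/p_t-1)g_t .$$
On the range of $S$, the matrix $R$ is self-adjoint for the $S^+$ inner product, with spectrum in $[0,1-1/\kappa]$. Given the past and the predictions, $\nu_j$ has mean zero and covariance $\sum_t(1/p_t-1)g_tg_t^T$.

We bound this covariance in two ways. First, $p_t\ge p$, and $\|g_t\|_{S^+}\le\|g_t\|_{S_t^+}$ because $S\succeq S_t$. Thus
$$\mathbb E\|\nu_j\|_{S^+}^2\le(\eta^2/p)\,\mathbb E\|y_j\|_S^2.$$
Since $\|y_j\|_S\le\|b_j\|_{S^+}$, induction gives
$$\mathbb E\|y_j\|_S^2\le\mathbb E\|b_j\|_{S^+}^2\le(1+\eta^2/p)^j\|b\|_{S^+}^2. \tag{3.2}$$

Second, $g_tg_t^T\preceq\|g_t\|_{S_t^+}^2S_t\preceq2\kappa a_tS_t$, and $(1/p_t-1)a_t\le a/s$. Given the past, the expectation of $a$ is at most $5\|y_j\|_S^2$. Therefore
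$$\mathbb E\,\nu_j\nu_j^T\preceq\frac{10\kappa}{s}\,\mathbb E\|y_j\|_S^2\;S. \tag{3.3}$$

Summing the updates gives $S\hat x=b-b_k-\sum_j\nu_j$. Also $b_k=R^kb-\sum_jR^{k-1-j}\nu_j$. Hence
$$\hat x-S^+b=-S^+R^kb-\sum_{j<k}S^+(I-R^{k-1-j})\nu_j .$$
The first term is $e$. The remaining terms are martingale differences, and each $I-R^i$ is a contraction in the $S^+$ norm. So (3.2) and (3.3) give (3.1). ∎

We apply the lemma at two scales. Let $\Gamma'$ and $\Gamma''$ be the unions of the sets $\partial t$ over $\mathcal P'$ and $\mathcal P''$. Then
$$B\subseteq\Gamma''\subseteq\Gamma',\qquad|\Gamma'|=O(n/\omega),\qquad|\Gamma''|=O(n/\Omega).$$
Let $G^\circ$ be $G$ without the edges cut by $\mathcal P''$.

- At the *first scale*, $S'=\operatorname{Sc}(G^\circ,\Gamma')$. Its summands come from the parts of $\mathcal P'$ and from the individual edges of $G^\circ$ between them. We take $p=1/\omega$ and $s=n/\omega^{A^2+1}$.
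- At the *second scale*, $S''=\operatorname{Sc}(G,\Gamma'')$. Its summands come from the parts of $\mathcal P''$ and from the individual edges between them. We take $p=1/\omega$ and $s=n/(\omega\Omega^{A^2})$.

Replace each part of $\mathcal P'$ by its model, and apply Lemma 2.7 to the relevant unions of models and cut edges. After scaling, this supplies all the operators in (2.2) at both scales. Applying all of them once costs $\tilde O(n/\omega)$.

At either scale, the selected parts have expected total size $O(pn+s\cdot\text{largest part})=O(n/\omega)$. So one step of Algorithm 2 costs $\tilde O(n/\omega)$ in expectation, apart from the predictor.

We apply $S_t$ through Lemma 2.7. Its operator is built when $t$ is first selected, and is then kept. We regard the random choices in these $O(n)$ constructions as made in advance, and condition on their success. Lemma 3.1 holds exactly for the computed operators. Passing to the true operators changes each solution or product by a relative amount $O(n^{-10})$ in the energy or dual norm. The estimates below absorb this change, and we suppress it.

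Put $S^\circ=\operatorname{Sc}(G^\circ,\Gamma'')$. This matrix is block diagonal, with one block for each part of $\mathcal P''$.

**Lemma 3.2.** *For $f\in\operatorname{range}S^\circ$, one can compute in expected work $\tilde O(n/\omega)$ a vector $X(f)$ with*
$$\big(\mathbb E\|X(f)-(S^\circ)^+f\|_{S^\circ}^2\big)^{1/2}\le2\omega^{-2}\|f\|_{(S^\circ)^+}.$$

*Proof.* Run Algorithm 2 at the first scale, with the zero predictor and $k=\lceil2\kappa\log\omega\rceil$. Restrict the result to $\Gamma''$. Normalize $f$ so that its dual norm is $1$. By (2.1), this norm is the same for $S'$ and $S^\circ$, and the two exact solutions agree on $\Gamma''$ up to the kernel.

The bias has $S'$ norm at most $\omega^{-2}$. Its restriction therefore has $S^\circ$ norm at most $\omega^{-2}$.

The amplification factor in (3.1) is
$$(1+\omega)^k=\exp(O(\kappa\log^2\omega))=\Omega^{o(1)}.$$
Using scaled eigenvectors, write $S^\circ=\sum_iz_iz_i^T$ with at most $|\Gamma''|$ terms. By (2.1), each $z_i$ has dual norm $1$ for $S'$. Thus
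$$\mathbb E\|\zeta\|_{S^\circ}^2=\sum_i\mathbb E(z_i^T\zeta)^2\le|\Gamma''|\,\Omega^{o(1)}/n=\Omega^{-1+o(1)}=o(\omega^{-4}).\qquad∎$$

**Lemma 3.3.** *At the second scale there is an $\omega^{-1}$-predictor with expected cost $\tilde O(n/\omega)$.*

*Proof.* The summands that are single edges can be applied exactly. Since $S^\circ$ is block diagonal, it remains to approximate $S^\circ y$.

Let $T^\circ$ be the sum of the operators $T_t$ over the parts of $\mathcal P''$. Starting from $f^0=0$, iterate
$$f^{i+1}=f^i+T^\circ\big(y-X(f^i)\big).$$
The error $e^i=f^i-S^\circ y$ satisfies
$$e^{i+1}=\big(I-T^\circ(S^\circ)^+\big)e^i-T^\circ\big(X(f^i)-(S^\circ)^+f^i\big).$$
Let $\rho_i$ be the root mean square of $\|e^i\|_{(S^\circ)^+}$. By (2.2) and Lemma 3.2,
$$\rho_{i+1}\le(1-1/\kappa)\rho_i+2\omega^{-2}\big(\rho_i+\|y\|_{S^\circ}\big).$$
After $\lceil4\kappa\log\omega\rceil$ steps,
$$\rho_i\le(1+4\kappa)\omega^{-2}\|y\|_{S^\circ}\le\omega^{-1}\|y\|_{S''}.\qquad∎$$

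We can now construct the procedure Solve.

**Theorem 3.4.** *There is a constant $c_0$ with the following property. Let $G$ be admissible, with arbitrary positive weights, and let $|B|\le n/\Omega$. A setup of expected work $O(n)$, which succeeds with probability $1-O(n^{-9})$, produces a randomized procedure Solve. Given success, a call with a balanced vector $b$ supported on $B$ has expected cost $\tilde O(n/\omega)$. It returns $\hat x\in\mathbb R^B$ such that, for every balanced $z$ supported on $B$,*
$$\mathbb E\big(z^T\hat x-z^TL^+b\big)^2\le\tau\,(z^TL^+z)(b^TL^+b),\qquad \tau=\Omega^{c_0}/n. \tag{3.4}$$

*Proof.* Under condition 2 or 3, run Algorithm 2 at the second scale, with the predictor of Lemma 3.3 and $k=\lceil\kappa\log n\rceil$. Restrict the result to $B$. The relative bias is at most $1/n$. The amplification factor is now $(1+1/\omega)^k\le2$. So Lemma 3.1 and (2.1) give (3.4) with $c_0=A^2+1$. The work bounds follow from Lemma 2.4, Proposition 2.6 and Lemma 3.3.

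If $G$ is planar, compute an embedding in linear time. Replace each vertex by a path with one vertex for each incident edge, in the cyclic order. Give the path edges weight $n^{30}\max_ew_e$. The new graph is planar, has degree at most three, and has $O(n)$ vertices.

Moving the ends of the original edges to the first vertices of the paths changes the energy by factors within $1\pm n^{-10}$. So the Schur complement of the new graph onto those vertices agrees with $L$ to this accuracy. Apply the previous case to the new graph. ∎

Take $z=b$ to be the difference of two coordinate vectors. Then (3.4) gives the effective resistance between the two vertices to relative error $n^{-1/2+o(1)}$, with probability $1-o(1)$.

For the eigenproblem, let $\Phi$ be the span of the eigenvectors with eigenvalues in $[\lambda_2,(1+\gamma)\lambda_2]$, and let $\lambda_*$ be the largest of these eigenvalues. The number $\gamma$ is eventually smaller than every fixed negative power of $\log n$. Thus an inverse polylogarithmic relative gap makes $\Phi$ the Fiedler eigenspace and gives $\lambda_*=\lambda_2$.

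**Theorem 3.5.** *There is a constant $C$ with the following property. Let $G$ be admissible, with arbitrary positive weights, and suppose that $h\le\Omega^{-C}$. With probability $1-o(1)$, Algorithm 1 returns a unit vector $y\perp\mathbf 1$ and a number $\tilde\lambda$ such that*
$$\operatorname{dist}(y,\Phi)\le\Omega^Ch$$
*and*
$$(1-\varepsilon)\lambda_2\le\tilde\lambda\le(1+\varepsilon)\lambda_*,\qquad\varepsilon=\Omega^C(n^{-1/2}+h^2).$$

*Proof.* For the analysis, choose units in which $\lambda_2=1$. Then $\|L^+\|=1$ and $\operatorname{tr}L^+=nh^2$. The exponents written $O(1)$ below do not depend on $C$, which we choose last.

Let $k_*$ be the number of iterations in Step 2, so that $k_*=\tilde O(\omega^{1/2})$. All calls to Solve together have expected cost $\tilde O(n\omega^{-1/2})=o(n)$. Hence the work limit is exceeded with probability $o(1)$.

*The coarse operator.* Let $K=\Pi QL^+Q^T\Pi$, whose range lies in $\mathcal W$. Lemma 2.3 gives
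$$\|(\Pi Q-I)(L^+)^{1/2}\|\le\sqrt\beta,\qquad\beta=\Omega^{O(1)}h^2.$$
Consequently,
$$\|K-L^+\|\le2\sqrt\beta+\beta,\qquad\operatorname{tr}K\le2nh^2+2n\beta. \tag{3.5}$$
In particular, $\|K\|\le2$ for large $C$. Let $\psi$ be a unit eigenvector for the largest eigenvalue of $K$.

Write $u_{j+1}=Ku_j+e_j$. Since $Q\mathbf 1=\mathbf 1$, the vectors $Q^Tu_j$ and $Q^T\Pi v$ are balanced and supported on the roots. Given the past, (3.4) yields
$$\mathbb E(v^Te_j)^2\le2\tau\,(v^TKv)\|u_j\|^2\qquad\text{for all }v.$$
Apply this to $\psi$, and also sum it over an orthonormal basis. By (3.5), Markov's inequality and a union bound, with probability $1-o(1)$ every step satisfies
$$|\psi^Te_j|\le\Omega\sqrt\tau\,\|u_j\|,\qquad\|u_{j+1}-L^+u_j\|\le\xi\|u_j\|, \tag{3.6}$$
where $\xi=\Omega^{O(1)}h$. We may also assume that $\|K-L^+\|\le\xi$. For large $C$ we have $\xi\le1/\Omega$. Then $k_*\xi=o(1)$, and $\|u_j\|\le2$ throughout.

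*The eigenvector.* The dimension of $\mathcal W$ is at most $6n/\sigma$. With probability $1-O(1/\Omega)$, the initial overlap satisfies
$$\alpha:=|\psi^Tu_0|\ge\Omega^{-1}\sqrt{\sigma/(6n)}\ge\Omega^3\sqrt\tau/3.$$
We have
$$\psi^Tu_{k_*}=\|K\|^{k_*}\psi^Tu_0+\sum_{j<k_*}\|K\|^{k_*-1-j}\psi^Te_j.$$
All powers of $\|K\|$ here are $1+o(1)$. By (3.6), the sum is $O(k_*\Omega^{-2})\alpha=o(\alpha)$. Hence $\|u_{k_*}\|\ge\alpha/2\ge1/(2n)$.

There are $\lceil\log_22n\rceil$ blocks. So the selected block, with initial vector $u$ and final vector $u'$, satisfies $\|u'\|\ge\|u\|/2$. By (3.6),
$$\|u'-(L^+)^\ell u\|\le\big((1+\xi)^\ell-1\big)\|u\|\le2\ell\xi\|u\|.$$
The component of $(L^+)^\ell u$ orthogonal to $\Phi$ has norm at most $(1+\gamma)^{-\ell}\|u\|\le\|u\|/n$. Therefore
$$\varepsilon_1:=\operatorname{dist}(y,\Phi)\le4\ell\xi+2/n=\Omega^{O(1)}h.$$

*The eigenvalue.* The last bound implies
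$$(1-\varepsilon_1^2)/\lambda_*\le y^TL^+y\le1. \tag{3.7}$$
Condition on $y$. In Step 3 the expected support of $b$ has at most $2D$ vertices, so the support limit is exceeded with probability $O(1/\Omega)$.

The sampling errors of the coordinates are independent, with mean zero and variance at most $1/D$. The subtraction of the sum is a linear map of norm at most $1+\sqrt{n/D}$, and it fixes $y$. Thus $b$ and $z$ are independent balanced vectors with mean $y$ and covariance at most $\nu I$, where $\nu=O(\Omega^4/n)$. It follows that
$$\mathbb E(z^TL^+b-y^TL^+y)^2\le2\nu+n\nu^2,\qquad\mathbb E\|b\|^2=\mathbb E\|z\|^2\le1+n\nu .$$
Together with (3.4), these bounds give, with probability $1-o(1)$,
$$|1/\tilde\lambda-y^TL^+y|\le\Omega^{O(1)}n^{-1/2}.$$
Combine this with (3.7). For large $C$ all the errors are $o(1)$, and taking reciprocals proves the theorem. ∎

**Corollary 3.6.** *On every admissible graph, the expected work of Algorithm 1 is $O(n)$.*

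*Proof.* The aggregation, the two setups, and the prolongation and sampling in Step 3 each cost $O(n)$ in expectation. The calls to Solve are limited to $n$ operations. The remaining work in Step 2 is $O(k_*n/\sigma)=o(n)$. ∎

## 4. Examples and Sharpness

Theorem 3.5 needs $h$ to be small, which fails for the star. For bounded degree and moderate weights, this hypothesis is automatic.

**Proposition 4.1.** *For each admissible class of bounded degree there is a $c>0$ such that $w_{\max}/w_{\min}\le n^c$ implies $h=O(n^{-c/4})$.*

*Proof.* Apply the last construction in the proof of Lemma 2.3 to any spanning tree. It gives at most $n/\sigma+1$ roots, and vectors that vanish at the roots have Rayleigh quotient at least $w_{\min}/\sigma^2$. By the min–max principle, $\lambda_i\ge c'w_{\min}(i/n)^2$ for $i\ge2$. Hence
$$h^2\le\frac1n\sum_{i\ge1}\min\Big(1,\frac{\lambda_2n^2}{c'w_{\min}i^2}\Big)=O\big(\sqrt{\lambda_2/w_{\min}}\big).$$

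Take the last partition in Lemma 2.4 with $r_j\le n/3$. It cuts $O(n^{1-1/A^2})$ edges, and some union of its parts has between $n/3$ and $2n/3$ vertices. Thus $\lambda_2=O(w_{\max}n^{-1/A^2})$. Take $c=1/(2A^2)$. ∎

Now let $G$ be the vertex graph of a shape-regular, quasi-uniform simplicial mesh of a fixed polyhedral Lipschitz domain in $\mathbb R^d$, with weights in $[1,W]$. This graph has polynomial growth. Comparison with linear finite elements and Weyl's law give
$$\lambda_i\ge c\big((i-1)/n\big)^{2/d},\qquad\lambda_2\le CWn^{-2/d}.$$
Thus $h^2=O(Wn^{-1}\log n)$ for $d=2$, and $h^2=O(Wn^{-2/d})$ for $d\ge3$. For $W=n^{o(1)}$, the algebraic mesh size is at most the geometric one times $n^{o(1)}$. This gives the rates stated in the introduction.

**Remark 4.2.** The output $y$ is piecewise constant, so its own Rayleigh quotient can be large. If $G$ is planar and $h\le n^{-c}$, one further solve corrects this. The vector $x=L^+y$ satisfies $\|x\|_L^2\le1/\lambda_2$ and $\|x\|\ge(1-o(1))/\lambda_2$. Approximating it in $\mathbf 1^\perp$ to a small relative energy error $\delta$ costs $O(n\log(1/\delta))$ by [13]. The result has Rayleigh quotient at most $(1+O(\delta)+o(1))\lambda_2$.

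**Remark 4.3.** For weights in $[1/2,1]$, the models can be built from unit weights. A call to Solve then reads $\tilde O(n/\omega)$ weights in expectation, and needs $O(\log n)$ binary digits of each.

No method that reads $O(n)$ digits in expectation can improve the exponent $1/2$ for effective resistances. To see this, take a path whose edge resistances are independent, uniform in $[1,2]$, and given in binary. With probability at least $1/2$, only $O(1)$ digits are read on each of at least half of the edges. The total resistance then has conditional variance at least $cn$. So the root mean square relative error is at least $c'n^{-1/2}$. This bound concerns digits read, not arithmetic operations.

## 5. Conclusion

For admissible graphs with polynomially small algebraic mesh size, the lowest eigenvalue cluster can be approximated to inverse polynomial Euclidean accuracy in expected linear work, using only the graph. The geometric cascadic analysis draws its accuracy from elliptic regularity. Here it comes from the cancellation of independent sampling errors, and so it allows irregular weights.

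Apart from the degree reduction for planar graphs, the graph class is used only to bound the degree and to construct the partitions of Lemma 2.4. Theorems 3.4 and 3.5 therefore hold for every bounded-degree graph supplied with such partitions. We do not know whether these bounds hold for all sparse graphs, or whether inverse polynomial accuracy in the energy norm can be reached in linear work.
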